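\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm,fullpage}
\newcommand{\RR}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\BB}{\mathbb B}
\newcommand{\jet}{\operatorname{j}}
\newcommand{\sgn}{\operatorname{sgn}}
\newcommand{\re}{\operatorname{Re}}
\DeclareMathOperator*{\argmin}{arg\,min}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{propos}{Proposition}
\newtheorem{remark}{Remark}

\title{Convergence and divergence of alternating iterative thresholding
for multi-penalty functionals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The alternating iterative thresholding algorithm of Naumova and Peter acts on a least squares functional with a non-convex $\ell_p$ penalty on a sparse component and an $\ell_q$ penalty on a noise component. Their analysis in infinite dimensions gives strong convergence of subsequences. We show that convergence of the whole sequence depends on the arithmetic nature of $q$. If $q$ is an even integer or $q=\infty$, the iterates converge in norm for every operator, datum and initial value. If $q$ is finite and not an integer, there are a boundedly invertible operator and a datum for which the iterates can fail to converge even weakly. For non-integer $q>3$ this happens on an open set of initial values. For every $q$, random noise on the signal restores convergence almost surely, at a linear rate. The worst case remains undecided only for odd integers $q$.
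\end{abstract}

\section{Introduction}

When a sparse signal is perturbed before it is measured, the measurement acts on signal and noise alike, and a reconstruction method has to tell the two apart. In the simplest model one observes
\[
y=T(u^\dag+v^\dag),
\]
where $T$ is a bounded linear operator from $\ell_2=\ell_2(\Lambda)$ to a real Hilbert space $\mathcal H$, the set $\Lambda$ is countable, $u^\dag$ is sparse and $v^\dag$ is noise. Naumova and Peter \cite{NP} proposed to recover both components from the functional
\begin{equation}\label{eq:J}
J(u,v)=\|T(u+v)-y\|^2+\alpha\|u\|_p^p+\Psi(v),\qquad
\Psi(v)=\beta\|v\|_q^q+\varepsilon\|v\|_2^2 .
\end{equation}
Throughout, $\|T\|<1$, $\alpha,\beta,\varepsilon>0$, $0<p<1$ and $2\le q\le\infty$, where $\|v\|_q^q$ means $\|v\|_\infty$ if $q=\infty$.

Their algorithm alternates between thresholding steps in $u$ and in $v$. For $q<\infty$ they show that weak accumulation points are fixed points, and their analysis culminates in a theorem on strong convergence \cite[Theorem 3]{NP}. The proof of that theorem concerns subsequences: it shows that a weakly convergent subsequence converges in norm. It does not decide whether the iterates have a single limit, it gives no rate, and it excludes $q=\infty$.

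We obtain the following results for the unmodified algorithm.
\begin{itemize}
\item If $q$ is an even integer or $q=\infty$, the whole sequence converges in norm, with no further hypothesis on $T$, $y$ or the initial value. For even $q$ it has finite length and converges at least at a polynomial rate (Theorem \ref{th:conv}).
\item For every $q$, if the noise $v^\dag$ is random, then almost surely the sequence converges linearly from all initial values (Theorem \ref{th:random}).
\item For \emph{every} non-integer $q\in(2,\infty)$, and all $p,\alpha,\beta,\varepsilon$, the sequence can diverge, even if $T$ is boundedly invertible (Theorem \ref{th:div}). Thus \cite[Theorem 3]{NP}, read as a statement on the whole sequence, is false for these exponents.
\end{itemize}
The range of exponents in Theorem \ref{th:conv} is therefore optimal, except possibly for $q=3,5,7,\dots$. For those values we prove only Theorem \ref{th:random}.

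For a single convex penalty, strong convergence of iterative thresholding goes back to Daubechies, Defrise and De Mol \cite{DDD}. For a single $\ell_p$ penalty with $p<1$, Bredies, Lorenz and Reiterer \cite{BLR} proved convergence in $\ell_2$ under additional assumptions, which Hu, Li, Meng and Yang \cite{HLMY} removed. That iteration becomes finite-dimensional once the support is fixed, which is not true of the component $v$ in \eqref{eq:J}. In finite dimensions, convergence of alternating methods follows from the Kurdyka--\L ojasiewicz inequality \cite{ABS,BST}. Frankel, Garrigos and Peypouquet \cite{FGP} extended this theory to Hilbert spaces, with the inequality as a hypothesis. For the multi-penalty problem with $q=2$, Grasmair and Naumova \cite{GN} eliminated $v$ when $p=1$. Kereta, Maly and Naumova \cite{KMN} extended this reduction to $p<1$ and proved linear rates for two related finite-dimensional algorithms, under conditions on the matrix and on $\alpha$.

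Our positive results combine the elimination of $v$ with the descent argument of \cite{AB,ABS}, in the spirit of Simon's finite-dimensional reduction \cite{Simon}. Sard-type arguments for generic $\ell_p$ problems appear in \cite{BHWY}. Most of our work goes into Theorem \ref{th:div}. Gradient trajectories that spiral towards a circle are classical \cite{PdM}, and non-convergent gradient systems in infinite dimensions are constructed in \cite{PR,PP}. The difficulty here is that the nonlinearities are prescribed powers and $J$ is strongly convex in $v$, so that the spiral has to be produced by $T$ and $y$ alone. We do this by an exact expansion into powers of affine functions, modelled on Wolff's series of simple fractions \cite{Wolff}.

Section \ref{sec:alg} recalls the algorithm and reduces its analysis to a function of finitely many variables. Section \ref{sec:conv} contains the convergence theorems and Section \ref{sec:div} the divergent example. A calculation with Legendre polynomials is deferred to the appendix.

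\section{The iterative algorithm: a reduced functional}\label{sec:alg}

\subsection{Notation}

We write $\|\cdot\|$ for Hilbert space norms and $|\cdot|$ for Euclidean norms. Positive constants $c,C$ may change from line to line, and $A\asymp B$ means $cB\le A\le CB$.

Fix integers $L,M\ge1$. One \emph{sweep} of the algorithm of \cite{NP} consists of $L$ steps
\[
u^+\in\argmin_w\ \|w-u-T^*(y-Tu-Tv)\|^2+\alpha\|w\|_p^p,
\]
followed by $M$ steps
\[
v^+=\argmin_w\ \|w-v-T^*(y-Tu-Tv)\|^2+\Psi(w).
\]
Starting from $x^{(0)}\in\ell_2\times\ell_2$, let $x^{(n)}=(u^{(n)},v^{(n)})$ be the result of $n$ sweeps. Put $J_n=J(x^{(n)})$, and let $s_n$ be the sum of the lengths of the $L+M$ steps from $x^{(n)}$ to $x^{(n+1)}$.

The $u$-step acts componentwise. Put
\[
D(s)=\alpha p\sgn(s)|s|^{p-1},\qquad \gamma=(\alpha(1-p))^{1/(2-p)},\qquad \tau=\gamma+D(\gamma)/2 .
\]
The minimizer of $(s-t)^2+\alpha|s|^p$ is $0$ if $|t|<\tau$. If $|t|>\tau$, it is the solution of $s+D(s)/2=t$ with $|s|>\gamma$. If $|t|=\tau$, both $0$ and $\gamma\sgn t$ are minimizers, and either may be chosen; see \cite{BLR} and \cite[Proposition 1]{NP}. Note that $-p\le D'(s)<0$ for $|s|\ge\gamma$. We apply $D$ to vectors componentwise. A pair $(u,v)$ is a \emph{fixed point} if $u^+=u$ and $v^+=v$ are admissible steps.

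\subsection{Preliminary lemmas}

The first lemma is essentially \cite[Lemmas 1 and 3]{NP}.

\begin{lemma}\label{lem:descent}
We have $J_n-J_{n+1}\ge cs_n^2$ for $n\ge1$. The iterates are bounded and $s_n\to0$. From some sweep on, all inner iterates $u$ have the same finite support $\Gamma$.
\end{lemma}

\begin{proof}
A $u$-step minimizes the surrogate functional $w\mapsto J(w,v)+\|w-u\|^2-\|T(w-u)\|^2$, and a $v$-step minimizes the analogous functional. Hence each step lowers $J$ by at least $1-\|T\|^2$ times its squared length. Nonzero entries of $u^+$ have modulus at least $\gamma$. So $u^+$ is finitely supported, $J_1<\infty$, and a later change of support requires a step of length at least $\gamma$. The claims follow, since $J$ is nonnegative and coercive.
\end{proof}

For a finite set $\Gamma$ and $u\in\RR^\Gamma\subset\ell_2$ define
\[
g(u)=\min_v\ \|T(u+v)-y\|^2+\Psi(v),\qquad f(u)=g(u)+\alpha\|u\|_p^p .
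\]
By strong convexity the minimizer $\hat v(u)$ is unique and Lipschitz in $u$. The convex function $g$ is touched from above at $u$ by $\|T(\cdot+\hat v(u))-y\|^2+\Psi(\hat v(u))$. Hence it has the Lipschitz gradient $\nabla g(u)=2[T^*(Tu+T\hat v(u)-y)]_\Gamma$. We consider $f$ on $(\RR\setminus\{0\})^\Gamma$, where $\nabla f=\nabla g+D$.

\begin{lemma}\label{lem:reduce}
With $\Gamma$ as in Lemma \ref{lem:descent}, for large $n$,
\[
\|v^{(n)}-\hat v(u^{(n)})\|+|\nabla f(u^{(n)})|\le Cs_{n-1},\qquad
0\le J_n-f(u^{(n)})\le Cs_{n-1}^2 .
\]
\end{lemma}

\begin{proof}
Let $u$ and $v$ be the inner iterates immediately preceding $u^{(n)}$ and $v^{(n)}$. Optimality in the last $v$-step gives $\zeta=2(I-T^*T)(v-v^{(n)})\in\partial_vJ(x^{(n)})$. By strong convexity, $\|v^{(n)}-\hat v(u^{(n)})\|\le\|\zeta\|/(2\varepsilon)$ and $J_n-f(u^{(n)})\le\|\zeta\|^2/(2\varepsilon)$. Optimality in the last $u$-step gives
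\[
\nabla f(u^{(n)})=2\big[(I-T^*T)(u-u^{(n)})+T^*T(\hat v(u^{(n)})-v^{(n-1)})\big]_\Gamma,
\]
which is $O(s_{n-1})$.
\end{proof}

Let $\Omega$ be the set of accumulation points of $(u^{(n)})$. It is compact and connected, because the sequence is eventually a bounded sequence in $\RR^\Gamma$ whose increments tend to zero. By Lemma \ref{lem:reduce}, $\nabla f=0$ and $f=\lim J_n$ on $\Omega$. If $\Omega=\{u^*\}$, then $x^{(n)}$ converges in norm to $x^*=(u^*,\hat v(u^*))$. This is a fixed point, since both steps have closed graphs.

\section{Convergence of the iterative algorithm}\label{sec:conv}

\subsection{A criterion for finite length}

Consider the inequality
\begin{equation}\label{eq:loj}
|f(u)-f(u^*)|^\vartheta\le C|\nabla f(u)|\quad\text{for $u$ near $u^*$},\qquad \tfrac12\le\vartheta<1 .
\end{equation}
By \L ojasiewicz's theorem \cite{Loj}, it holds for some $\vartheta$ whenever $f$ is real-analytic near $u^*$. The next proof follows \cite{AB,ABS}.

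\begin{propos}\label{pr:length}
If \eqref{eq:loj} holds at some $u^*\in\Omega$, then $\sum s_n<\infty$ and $x^{(n)}\to x^*$. The error $\|x^{(n)}-x^*\|$ is $O(e^{-cn})$ if $\vartheta=\frac12$, and $O(n^{-(1-\vartheta)/(2\vartheta-1)})$ otherwise.
\end{propos}

\begin{proof}
Put $E_n=J_n-f(u^*)$. We may assume $E_n>0$, since otherwise the sequence is eventually constant. Let \eqref{eq:loj} hold in a ball $B$ around $u^*$. If $n$ is large and $u^{(n)}\in B$, then $E_n^\vartheta\le Cs_{n-1}$ by Lemma \ref{lem:reduce}. Lemma \ref{lem:descent} and concavity give $s_n^2\le Cs_{n-1}(E_n^{1-\vartheta}-E_{n+1}^{1-\vartheta})$, whence $2s_n\le s_{n-1}+C(E_n^{1-\vartheta}-E_{n+1}^{1-\vartheta})$. Therefore
\[
\sum_{k=n}^m s_k\le s_{n-1}+CE_n^{1-\vartheta}\le CE_{n-1}^{1-\vartheta}
\]
as long as $u^{(n)},\dots,u^{(m)}\in B$. Take $n$ large with $u^{(n)}$ close to $u^*$. By induction the sequence then never leaves $B$. This proves finite length and $\|x^{(n)}-x^*\|\le CE_{n-1}^{1-\vartheta}$.

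Finally, $E_n^{2\vartheta}\le C(E_{n-1}-E_n)$. For $\vartheta=\frac12$ this is geometric decay. For $\vartheta>\frac12$ it gives $E_n^{1-2\vartheta}-E_{n-1}^{1-2\vartheta}\ge c$, as one sees by treating $E_n\ge E_{n-1}/2$ and $E_n<E_{n-1}/2$ separately.
\end{proof}

\subsection{Strong convergence for arbitrary data}

\begin{theorem}\label{th:conv}
Let $q$ be an even integer or $q=\infty$. For all $T$, $y$ and $x^{(0)}$, the sequence $(x^{(n)})$ converges in norm to a fixed point $x^*=(u^*,v^*)$. If $q$ is even, or if $q=\infty$ and $v^*\ne0$, then moreover $\sum s_n<\infty$ and $\|x^{(n)}-x^*\|=O(n^{-c})$ for some $c>0$.
\end{theorem}

For $q=\infty$ we need an auxiliary count of critical points. Algebraic geometry plays a similar role in \cite{BLR}.

\begin{lemma}\label{lem:count}
For a real matrix $B$ and a real vector $w$, the function $|Bu-w|^2+\alpha\|u\|_p^p$ has at most countably many critical points in $(\RR\setminus\{0\})^\Gamma$.
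\end{lemma}

\begin{proof}
After changing the signs of the columns $B_i$, it suffices to consider $u_i=e^{\zeta_i}$. Let $Z\subset\CC^\Gamma$ be the analytic set defined by
\[
\alpha p\,e^{(p-1)\zeta_i}=2B_i^\top\rho\quad(i\in\Gamma),\qquad \rho=w-\sum_ie^{\zeta_i}B_i .
\]
For $\zeta\in Z$ put $I=\{i:\re\zeta_i\ge0\}$. The equations with $i\in I$ bound the projection of $\rho$ onto the span of $(B_i)_{i\in I}$. Its projection onto the orthogonal complement is that of $w-\sum_{i\notin I}e^{\zeta_i}B_i$, which is bounded too. So $\rho$ is bounded on $Z$, and hence $\re\zeta_i\ge1-C$ for all $i$.

The function $\prod_i(\zeta_i+C)^{-1}$ is thus holomorphic and nonzero near $Z$, and tends to zero at infinity in $Z$. On each connected component of $Z$ it attains its maximal modulus, so it is constant there, and the component is compact. A compact connected analytic subset of $\CC^\Gamma$ is a point, and the components of $Z$ form a locally finite family. For these two facts and the maximum principle see \cite{Chirka}.
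\end{proof}

\begin{proof}[Proof of Theorem \ref{th:conv}]
For even $q$, the map $\nabla_vJ:\RR^\Gamma\times\ell_2\to\ell_2$ is a continuous polynomial, and its derivative in $v$ is at least $2\varepsilon I$. By the analytic implicit function theorem $\hat v$, and hence $f$, is real-analytic. Proposition \ref{pr:length} applies.

Let $q=\infty$. The \emph{pattern} $\iota$ of a nonzero $v\in\ell_2$ consists of the finite set $I=\{\lambda:|v_\lambda|=\|v\|_\infty\}$ and the signs $\sigma_\lambda=\sgn v_\lambda$, $\lambda\in I$. Let $V_\iota$ be the subspace of all $w\in\ell_2$ for which $\sigma_\lambda w_\lambda$ has a common value $m_\iota(w)$ on $I$. To $v=0$ assign a pattern with $V_\iota=\{0\}$ and $m_\iota=0$. There are countably many patterns. Put
\[
g_\iota(u)=\min_{w\in V_\iota}\|T(u+w)-y\|^2+\varepsilon\|w\|^2+\beta m_\iota(w),\qquad f_\iota=g_\iota+\alpha\|\cdot\|_p^p .
\]
Each $g_\iota$ is a quadratic polynomial that is bounded below, so Lemma \ref{lem:count} applies to $f_\iota$.

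If $\iota$ is the pattern of $\hat v(u)$, then $\|\cdot\|_\infty=m_\iota$ near $\hat v(u)$ in $V_\iota$. Thus $\hat v(u)$ is the minimizer defining $g_\iota(u)$, and
\begin{equation}\label{eq:pattern}
f(u)=f_\iota(u),\qquad \nabla f(u)=\nabla f_\iota(u).
\end{equation}
It follows that the connected set $\Omega$ is countable, hence a point. If $v^*\ne0$, only finitely many patterns occur near $u^*$. Those occurring arbitrarily close to $u^*$ satisfy $f_\iota(u^*)=f(u^*)$ by continuity. So \eqref{eq:loj} follows from \eqref{eq:pattern} and the same inequality for the analytic functions $f_\iota$.
\end{proof}

\subsection{Linear convergence for random noise}

\begin{theorem}\label{th:random}
Let $2\le q\le\infty$ and $y=y^\circ+Tv^\dag$. Here $y^\circ\in\mathcal H$ is fixed, and $v^\dag$ is a random element of $\ell_2$ with independent coordinates, each having a density. Then almost surely, for every initial value, $\|x^{(n)}-x^*\|=O(e^{-cn})$ for some fixed point $x^*$ and some $c>0$.
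\end{theorem}

\begin{proof}
There are countably many $\Gamma$. It suffices to show for each of them that almost surely every critical point $u^*$ of $f$ satisfies
\begin{equation}\label{eq:eb}
|\nabla f(u)|\ge c|u-u^*|\quad\text{near }u^* .
\end{equation}
Indeed, $\nabla f$ is locally Lipschitz, so \eqref{eq:eb} gives \eqref{eq:loj} with $\vartheta=\frac12$. The exceptional event is the projection of a Borel set, hence universally measurable. By Fubini's theorem we may fix $v^\dag$ outside $\Gamma$ and vary $a=v^\dag|_\Gamma$.

Then $g(u)=g_0(u-a)$ with $g_0$ independent of $a$. On the open set where no component of $\nabla g_0$ vanishes, define the locally Lipschitz map $\Theta(w)=D^{-1}(-\nabla g_0(w))-w$. Near a critical point $u^*$,
\[
\Theta(u-a)-a=D^{-1}\big(D(u)-\nabla f(u)\big)-u=O(|\nabla f(u)|).
\]
In particular $\Theta(u^*-a)=a$. By Rademacher's theorem and the area formula \cite{EG}, the set where $\Theta$ has no invertible derivative has an image of measure zero. For $a$ outside this image, $|\Theta(u-a)-a|\ge c|u-u^*|$ near $u^*$, which proves \eqref{eq:eb}.
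\end{proof}

\begin{remark}
We make no claim of local minimality. Injectivity of $T$ alone does not guarantee it, so \cite[Theorem 2]{NP} needs an additional hypothesis such as the smallness of $p$ in \cite[Proposition 2]{NP}. Indeed, in one dimension with $q<\infty$, take $T=t$, $u>\gamma$, $\Psi'(v)=D(u)$ and $y=t(u+v)+D(u)/(2t)$. Then $(u,v)$ is a fixed point, but $\partial_u^2J=2t^2+D'(u)<0$ for small $t>0$.
\end{remark}

\section{Divergence for non-integer exponents}\label{sec:div}

\begin{theorem}\label{th:div}
Let $\Lambda$ be infinite, let $q\in(2,\infty)$ not be an integer, and let $0<p<1$ and $\alpha,\beta,\varepsilon>0$. There are a boundedly invertible $T:\ell_2\to\ell_2$ with $\|T\|<1$ and a datum $y$ with the following property. For all $L,M\ge1$ there is an initial value for which neither $(u^{(n)})$ nor $(v^{(n)})$ converges weakly. If $q>3$, the set of such initial values has nonempty interior in $\ell_2\times\ell_2$.
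\end{theorem}

The proof occupies this section. The component $u$ will have three nonzero entries, parametrized by a point $r\in\RR^3$. Each remaining coordinate of $v$ contributes to the energy, up to a quadratic term, approximately the $q$-th power of an affine function of $r$. With these contributions we first make the unit sphere $S^2$ exactly critical. We then add a valley that winds infinitely often towards the equator, and show that an orbit follows it.

\subsection{Atoms}

Put $\bar\varepsilon=\varepsilon+\frac14$, $\nu=1-2/q$, and
\[
\chi(s)=\min_t\ \big(\beta|t|^q+\bar\varepsilon t^2-2st\big).
\]
The minimizer is $sw/\bar\varepsilon$, where $w+\frac12\beta q\bar\varepsilon^{1-q}|s|^{q-2}w^{q-1}=1$. So $w$ is a holomorphic function of $|s|^{q-2}$ near zero. With $\delta_m=\bar\varepsilon(m/\beta)^{1/q}$ it follows that
\begin{equation}\label{eq:atom}
\varphi_m(t):=\chi(\delta_mt)+\delta_m^2t^2/\bar\varepsilon=m|t|^q\,\theta(m^\nu|t|^{q-2})
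\end{equation}
for $|t|\le5$ and all small $m\ge0$, where $\theta$ is holomorphic near $0$ and $\theta(0)=1$.

An \emph{atom} of mass $m$ is a function $r\mapsto\varphi_m(l(r))$ on the ball $|r|\le2$, where $l$ is affine, $|l(0)|\le1$ and $|\nabla l|\le2$. The \emph{cost} of a sum of atoms is $\sum m_j^{2/q}$. A small cost will ensure $\|T\|<1$.

\subsection{Exact interpolation on the sphere}

Let $P_k$ be the Legendre polynomials, and put
\[
a_k(\xi)=\frac12\int_{-1}^1(1+\xi t)^qP_k(t)\,dt,\qquad
\mu_k(\xi)=\frac{\xi a_k'(\xi)}{a_k(\xi)},\qquad \xi(R)=\frac2{R+R^{-1}} .
\]
In Appendix \ref{app} we find $R_0\ge8$ such that, for all $k\ge0$, $R\in[R_0,R_0+1]$ and $\xi=\xi(R)$,
\begin{equation}\label{eq:leg}
|a_k(\xi)|\ge c(k+1)^{-q-2}R^{-k},\qquad |\mu_k(\xi)|\le C(k+1),\qquad |\mu_k'(\xi)|\ge c .
\end{equation}
For integer $q$ this fails, since then $a_k=0$ for $k>q$.

Let $\BB\subset\CC^3$ be the ball of radius $R_*=2R_0+2$. Call a function \emph{$\eta$-small} if it is holomorphic on $\BB$, real at real points, and bounded by $\eta$. Write $\partial$ for the radial derivative and $\jet F=(F,\partial F)|_{S^2}$.

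\begin{lemma}\label{lem:sphere}
If $\eta$ is sufficiently small and $\mathcal R$ is $\eta$-small, there is a sum $\Sigma=\sum_j\varphi_{m_j}(1+\langle\xi_j,r\rangle)$, with $|\xi_j|\le\frac14$, such that $\jet(\mathcal R+\Sigma)$ is a pair of constants, $\sum m_j\le C\eta$, and the cost of $\Sigma$ is at most $C\eta^{2/q}$.
\end{lemma}

\begin{proof}
We make successive corrections on shrinking domains of analyticity, as in KAM theory. The projection $\Pi_k$ onto spherical harmonics of degree $k$ has kernel $(2k+1)P_k(\langle e,r\rangle)$ with respect to normalized surface measure. For a function, or a pair of functions, on $S^2$ put
\[
\|E\|_R=\sup_{k\ge0}\ R^k(2k+1)^{-1}\|\Pi_kE\|_\infty .
\]
The quantity $(2k+1)^{-1}\|\Pi_kE\|_\infty$ is at most the uniform distance from $E$ to the polynomials of degree less than $k$. Truncating the Taylor series therefore gives $\|\jet\mathcal R\|_{R_0+1}\le C_0\eta$. If $F$ is holomorphic with $|F|\le1$ in the disc $|t|<1/\xi(R)$, then its Chebyshev coefficients are at most $2R^{-k}$, by Bernstein's estimate. Hence
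\begin{equation}\label{eq:ridge}
\|F(\langle e,\cdot\rangle)\|_R\le4\qquad(e\in S^2).
\end{equation}

\emph{One correction.} Let $E$ be a real pair with $\|E\|_R\le\epsilon$, let $R_0\le R-3\Delta<R\le R_0+1$, and let $K\ge1$ be an integer. Put $\xi_i=\xi(R-i\Delta)$ for $i=1,2$. By \eqref{eq:leg}, $|\mu_k(\xi_1)-\mu_k(\xi_2)|\ge c\Delta$. So the system
\[
\sum_{i=1}^2a_k(\xi_i)\,\big(1,\mu_k(\xi_i)\big)\,Y_{i,k}=-\Pi_kE
\]
is solved by spherical harmonics of degree $k$ with $\|Y_{i,k}\|_\infty\le C\epsilon\Delta^{-1}(k+1)^{q+4}(1-\Delta/R)^k$. Thus $Y_i=\sum_{k<K}Y_{i,k}$ satisfies $\|Y_i\|_\infty\le\bar m:=C\Delta^{-q-6}\epsilon$.

Take a quadrature rule on $S^2$ with positive weights $w_j$ and at most $CK^2$ nodes $e_j$ that is exact in degree $2K$. The product of a Gauss--Legendre rule and an equispaced rule will do. The masses $m_{ij}=w_j(\bar m+Y_i(e_j))$ are nonnegative and add up to at most $4\bar m$. Put
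\[
\Sigma^+=\sum_{i,j}\varphi_{m_{ij}}(1+\xi_i\langle e_j,r\rangle),\qquad
\Sigma^0=\sum_{i,j}m_{ij}(1+\xi_i\langle e_j,r\rangle)^q .
\]
The $k$-th component of $\jet(1+\xi\langle e,\cdot\rangle)^q$ is $a_k(\xi)(1,\mu_k(\xi))(2k+1)P_k(\langle e,\cdot\rangle)$. By exactness of the rule, $E+\jet\Sigma^0-\kappa$ has no components of degree less than $K$, where $\kappa=\bar m\sum_ia_0(\xi_i)(1,\mu_0(\xi_i))$ is a constant pair. By \eqref{eq:ridge} its norm $\|\cdot\|_{R-2\Delta}$ is at most $C\bar m$. For small $\bar m$, \eqref{eq:atom} and \eqref{eq:ridge} bound the same norm of $\jet(\Sigma^+-\Sigma^0)$ by $C\bar m^{1+\nu}$. Consequently
\begin{equation}\label{eq:step}
\|E+\jet\Sigma^+-\kappa\|_{R-3\Delta}\le C\bar m\,(e^{-cK\Delta}+\bar m^\nu).
\end{equation}

\emph{Iteration.} Start with $E=\jet\mathcal R$, and at stage $n\ge0$ use
\[
R=R_0+2^{-n},\qquad\Delta=2^{-n}/6,\qquad K=4^nK_0,\qquad \epsilon=\epsilon_n=C_0\eta Q^{-n}.
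\]
Then $\bar m\le C\eta Q_1^{-n}$ with $Q_1=2^{-q-6}Q$. Choose $Q$ so that $Q_1^\nu\ge2^{q+6}$ and $Q_1^{2/q}\ge32$. The right side of \eqref{eq:step} is at most $C\epsilon_n(2^{(q+6)n}e^{-cK_02^n}+\eta^\nu)$. For large $K_0$ and small $\eta$ this is at most $\epsilon_{n+1}$ for every $n$. So the iteration continues indefinitely and the errors tend to zero uniformly. Stage $n$ has mass at most $C\eta Q_1^{-n}$ and cost at most $C16^n(\eta Q_1^{-n})^{2/q}$. The sum over all stages is the required $\Sigma$.
\end{proof}

\subsection{A spiral valley}

Write $r=(r',z)\in\RR^2\times\RR$ and $\sigma=|r|-1$, and let $\mathcal N_\delta=\{0<z<\delta,\ |\sigma|<\delta\}$.

\begin{lemma}\label{lem:spiral}
For every $\eta>0$ there is a sum of atoms of cost at most $\eta$ which has the form $\mathcal P+h$, where $\mathcal P$ is $\eta$-small and $h\in C^1$ has the following properties on some $\mathcal N_\delta$.
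\begin{enumerate}
\item[(a)] We have $h\asymp z^{q+1}$, $|\nabla h|\le Cz^q$ and $Xh\ge cz^{q+1}$. Here $X$ is a smooth vector field near the equator, tangent to the spheres centred at $0$.
\item[(b)] If $r_n\in\mathcal N_\delta$ converges to a point of the equator and $z_{n+1}/z_n\to1$, then $h(r_{n'})>4h(r_n)$ for some $n<n'$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $N=\lceil q\rceil$, so that $q<N<q+1$. For $z>0$ and $b\ne0$ put
\[
K_\psi(z,b)=\psi(z+b)-\sum_{k=0}^N\psi^{(k)}(b)z^k/k! .
\]
If $\psi\in C^1$ satisfies $|\psi^{(k)}(t)|\le|t|^{q-k}$ for $t\ne0$ and $k\le N+2$, then
\begin{equation}\label{eq:K}
|K_\psi|+|z\partial_zK_\psi|+|b\partial_bK_\psi|
\le Cz^q\min\{(|b|/z)^{q-N},(|b|/z)^{q-N-1}\}.
\end{equation}
This follows term by term for $|b|\le2z$, and from Taylor's formula otherwise. The bound is integrable in $b$. Let $K$ correspond to $\psi=|t|^q$. A primitive of $K$ in $b$ is $K_\psi$ with $\psi=t|t|^q/(q+1)$. It vanishes at $b=\pm\infty$ and tends to $z^{q+1}/(q+1)$ as $b\to0$. Hence
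\begin{equation}\label{eq:intK}
\int_0^\infty K(z,\pm b)\,db=\mp\frac{z^{q+1}}{q+1}.
\end{equation}

\emph{A continuous model.} Identify $\RR^2$ with $\CC$. For $\omega\ge0$ consider the affine functions $k_b(r')=1+\re(b^{-i\omega}r')/(2R_*)$. For $A>0$, the substitution $b\mapsto zb$ gives
\[
h_0(r):=\int_0^\infty\big[K(z,bk_b(r'))+AK(z,-b)\big]\,db=z^{q+1}\Phi(z^{-i\omega}r'),
\]
where
\[
\Phi(r')=\int_0^\infty K(1,bk_b(r'))\,db+\frac A{q+1}
\]
is of class $C^1$ on $|r'|\le2$. For $\omega=0$ the last integral equals $-1/((q+1)k_1(r'))$, by \eqref{eq:intK}. By dominated convergence we can fix $\omega>0$ for which it is still negative and non-constant on the unit circle. Let it have a minimum at $e^{i\vartheta_1}$ and a maximum at $e^{i\vartheta_2}$, with $\vartheta_1<\vartheta_2$. Choose $A>0$ so that
\begin{equation}\label{eq:contrast}
0<16\,\Phi(e^{i\vartheta_1})<e^{-(q+1)(\vartheta_2-\vartheta_1)/\omega}\,\Phi(e^{i\vartheta_2}).
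\end{equation}
Then $h_0\asymp z^{q+1}$ and $|\nabla h_0|\le Cz^q$ on $\mathcal N_\delta$ for small $\delta$. The field
\[
X=z\partial_z+\omega(r_1\partial_{r_2}-r_2\partial_{r_1})-z^2|r'|^{-2}(r_1\partial_{r_1}+r_2\partial_{r_2})
\]
satisfies $X|r|^2=0$ and $Xh_0=(q+1)h_0+O(z^{q+3})$. So $h_0$ has property (a).

\emph{Discretization.} For a step $\Delta>0$ put $b_j=e^{-j\Delta}$ and $m_j=\Delta b_j$, and consider
\[
\sum_{j\ge j_0}\big[\varphi_{m_j}(z+b_jk_{b_j}(r'))+\varphi_{Am_j}(z-b_j)\big]=\mathcal P+h ,
\]
where $\mathcal P$ is the sum of the Taylor polynomials of degree $N$ in $z$ of these atoms. The complex-affine extension of $k_b$ satisfies $|k_b-1|\le\frac12$ on $\BB$. So $\mathcal P$ is holomorphic there and bounded by $C\sum_{j\ge j_0}\Delta b_j^{q+1-N}$. This bound and the cost tend to zero as $j_0\to\infty$.

To compare $h$ with $h_0$, measure an error $E$ by the supremum over $\mathcal N_\delta$ of
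\[
z^{-q-1}\big(|E|+|z\partial_zE|+|\nabla_{r'}E|\big).
\]
We pass from $h_0$ to $h$ in three stages. First replace the integral by its Riemann sum with nodes $b_j$ and weights $m_j$, $j\in\mathbb Z$. In the variable $t=\log(b/z)$ the normalized integrands, including the differentiated ones, are locally equicontinuous. By \eqref{eq:K} they are bounded by $Ce^{-c|t|}$. So this error tends to zero with $\Delta$, uniformly in $z$. Next omit the terms with $j<j_0$. For fixed $j_0$ this causes an error $O(\delta^{N-q})$. Finally replace $m|t|^q$ by $\varphi_m(t)$. By \eqref{eq:atom} and \eqref{eq:K} this causes an error $O(m_{j_0}^\nu)$.

Choosing $\Delta$, $j_0$ and $\delta$ in this order, we obtain (a) and $h_0/2\le h\le2h_0$.

To prove (b), let $r_n'\to e^{i\vartheta_\infty}$. The numbers $\vartheta_\infty-\omega\log z_n$ tend to infinity with increments tending to zero. Let $n$ and $n'$ be the first indices at which they exceed $\vartheta_1+2\pi k$ and $\vartheta_2+2\pi k$, respectively. For large $k$ we have $n<n'$, and \eqref{eq:contrast} gives $h_0(r_{n'})>16h_0(r_n)$.
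\end{proof}

We now combine the two constructions.

\begin{propos}\label{pr:land}
For every $\eta>0$ there is $\eta'>0$ such that, for each $\eta'$-small $\mathcal R$, there is an infinite sum $\Sigma$ of atoms of cost at most $\eta$ with
\[
\mathcal R+\Sigma=c_0+c_1|r|^2+F_0+h\quad\text{on }|r|\le2,\qquad |c_1|\le\eta .
\]
Here $h$ is as in Lemma \ref{lem:spiral}, $F_0\in C^3$ and $\jet F_0=0$. Moreover, everywhere on $S^2$, $\partial^2F_0$ has the sign of $q-3$ and modulus at most $\frac14$.
\end{propos}

\begin{proof}
Let $V(r)$ be the mean of $(1+\xi_0\langle e,r\rangle)^q$ over $e\in S^2$. On $S^2$, the function $(\partial^2-\partial)V$ is a constant $d_0=\frac85\binom q4\xi_0^4+O(\xi_0^6)$. Fix $0<\xi_0\le1/(2R_*)$ so that $d_0$ has the sign of $q-3$.

Given $\epsilon>0$, take a sufficiently fine positive quadrature rule and then a sufficiently small $m>0$. With $\Sigma_1=\sum_j\varphi_{mw_j}(1+\xi_0\langle e_j,r\rangle)$, the difference $\Sigma_1-mV$ extends to an $\epsilon m$-small function. Let $\Sigma_2=\mathcal P+h$ come from Lemma \ref{lem:spiral} with parameter $\epsilon m$, and put $\eta'=\epsilon m$. Apply Lemma \ref{lem:sphere} to $\mathcal R+\mathcal P+\Sigma_1-mV$ to obtain $\Sigma_3$, and let $\Sigma=\Sigma_1+\Sigma_2+\Sigma_3$.

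The function $\mathcal R+\Sigma-h$ differs from $mV$ by $O(\epsilon m)$ in $C^3$ on $|r|\le2$, and $\jet(\mathcal R+\Sigma-h)$ is constant. Subtracting a suitable $c_0+c_1|r|^2$ with $c_1=O(m)$ leaves a function $F_0$ with $\jet F_0=0$. On $S^2$ we have $(\partial^2-\partial)|r|^2=0$, and therefore $\partial^2F_0=m(d_0+O(\epsilon))$. It remains to take first $\epsilon$ and then $m$ small enough.
\end{proof}

\subsection{The operator and the datum}

Assume $\{1,2,3\}\subset\Lambda$ and let $\Lambda'$ be the complement. For large $U$ put $b_0=D(U)/2$ and $a=((1-p)b_0/U)^{1/2}$. Then $b_0\to0$ and $a/b_0=O(U^{-p/2})$ as $U\to\infty$. For $s>0$ let
\[
\chi_0(s)=\max_{t>0}\,(\alpha t^p-2st)+\min_t\,(\beta|t|^q+\varepsilon t^2-2st).
\]
At $s=b_0+ar_i$ the maximum is attained at
\[
\mathsf u_i(r)=U(1+ar_i/b_0)^{-1/(1-p)}
\]
and equals $\alpha(1-p)\mathsf u_i(r)^p$. By the choice of $a$, this is an affine function plus $r_i^2+O(U^{-p/2})$, uniformly on $\BB$. As in \eqref{eq:atom}, the minimum extends holomorphically to $|s-b_0|<b_0$, where it is $O(b_0^2)$. Thus, given $\eta$, for large $U$ we have
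\[
\sum_{i=1}^3\chi_0(b_0+ar_i)=\text{affine}+|r|^2+\mathcal R(r)
\]
with an $\eta'$-small $\mathcal R$. Apply Proposition \ref{pr:land} and index the atoms $\varphi_{m_\lambda}(l_\lambda)$ by $\Lambda'$.

Define $\ell_\lambda(r)=b_\lambda+\langle t_\lambda,r\rangle$ to be $\delta_{m_\lambda}l_\lambda(r)$ for $\lambda\in\Lambda'$, and $b_0+ar_\lambda$ for $\lambda=1,2,3$. For large $U$ we have $\sum_\Lambda(b_\lambda^2+|t_\lambda|^2)\le C\eta$. Put $b=(b_\lambda)_{\lambda\in\Lambda}$ and
\[
Ww=\sum_{\lambda\in\Lambda}w_\lambda t_\lambda,\qquad
G^{-1}=(1+c_1)I-\bar\varepsilon^{-1}\sum_{\lambda\in\Lambda'}t_\lambda t_\lambda^\top .
\]
By \eqref{eq:atom} and Proposition \ref{pr:land}, there is $y_0\in\RR^3$ such that, up to an additive constant,
\begin{equation}\label{eq:F}
2\langle y_0,r\rangle-\langle G^{-1}r,r\rangle+\sum_{i=1}^3\chi_0(\ell_i(r))+\sum_{\lambda\in\Lambda'}\chi(\ell_\lambda(r))=F_0(r)+h(r)=:F(r).
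\end{equation}
Define $T$ and $y$ by
\[
Tw=\big(G^{1/2}Ww,\ \tfrac12w|_{\Lambda'}\big)\in\RR^3\oplus\ell_2(\Lambda'),\qquad T^*y=b+W^*Gy_0 .
\]
We fix $\eta$ so small and $U$ so large that $\frac12I\le G\le2I$, $\|T\|<1$, and
\begin{equation}\label{eq:margin}
\mathsf u_i(r)>\gamma\quad(i=1,2,3),\qquad |\ell_\lambda(r)|\le\tau/2\quad(\lambda\in\Lambda')
\end{equation}
for $|r|\le2$. The operator $T$ is block triangular with invertible diagonal blocks. So it is boundedly invertible, and $y$ is well defined.

Let $\tilde\Psi(v)=\Psi(v)+\frac14\|v|_{\Lambda'}\|^2$ and $\ell(r)=b+W^*r$, and let $\mathsf v(r)$ solve $\nabla\tilde\Psi(\mathsf v)=2\ell(r)$. It is Lipschitz in $r$. On $\RR^3\times\ell_2$ we use the local bi-Lipschitz coordinates $(r,w)$ given by
\[
x=(u,v)=(\mathsf u(r),\mathsf v(r)+w).
\]
Differentiating \eqref{eq:F} shows that
\[
\rho:=y_0-W(u+v)-G^{-1}r=\tfrac12\nabla F(r)-Ww .
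\]
Up to a constant, $J=|G^{1/2}(\rho+G^{-1}r)|^2-2\langle b,u+v\rangle+\alpha\|u\|_p^p+\tilde\Psi(v)$. Expanding the square and using \eqref{eq:F}, we find that $J$ differs by a constant from
\begin{equation}\label{eq:energy}
\mathcal E=F_0(r)+h(r)+\langle G\rho,\rho\rangle+\big[\tilde\Psi(\mathsf v+w)-\tilde\Psi(\mathsf v)-\langle\nabla\tilde\Psi(\mathsf v),w\rangle\big].
\end{equation}
For $\|w\|\le1$ the bracket lies between $0$ and $C\|w\|^2$. Moreover, on $\RR^3\times\ell_2$,
\[
\nabla_uJ=-2aG\rho,\qquad \nabla_vJ=-2W^*G\rho+\nabla\tilde\Psi(\mathsf v+w)-\nabla\tilde\Psi(\mathsf v).
\]
Since $\nabla\tilde\Psi$ is strongly monotone, and Lipschitz on bounded sets,
\begin{equation}\label{eq:d}
\|\nabla J(x)\|\asymp d(x):=|\nabla F(r)|+\|w\| .
\end{equation}
In particular $\nabla J$ vanishes on the circle $\mathcal C=\{|r|=1,\ z=0,\ w=0\}$.

\begin{lemma}\label{lem:sweep}
On a neighbourhood of $\mathcal C$ in $\ell_2\times\ell_2$, a sweep $x\mapsto x^+$ is a continuous map into $\RR^3\times\ell_2$. For $x\in\RR^3\times\ell_2$ in this neighbourhood, the polygon through the inner iterates has length $s\asymp d(x)$, and $\mathcal E\le\mathcal E(x)$ on it. Furthermore,
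\[
d(x^+)\le Cd(x),\qquad \mathcal E(x^+)\le\mathcal E(x)-cd(x)^2 .
\]
\end{lemma}

\begin{proof}
On $\mathcal C$, the argument of the $u$-step has the entries $\mathsf u_i+D(\mathsf u_i)/2>\tau$ for $i=1,2,3$. For $\lambda\in\Lambda'$ its entries are $\ell_\lambda-\mathsf v_\lambda/4$, of modulus at most $|\ell_\lambda|\le\tau/2$, by \eqref{eq:margin}. So near $\mathcal C$ the $u$-step is continuous and produces the support $\{1,2,3\}$. Both steps fix $\mathcal C$ pointwise, which gives the first claim.

On $\RR^3\times\ell_2$ the steps read
\[
2u^++D(u^+)=2u+D(u)-\nabla_uJ,\qquad
2v^++\nabla\Psi(v^+)=2v+\nabla\Psi(v)-\nabla_vJ .
\]
Hence the length of each step is comparable to the norm of the corresponding partial gradient at its starting point. As $\nabla J$ is Lipschitz near $\mathcal C$, induction over the steps gives $s+\|\nabla J(x^+)\|\le C\|\nabla J(x)\|$. The first $u$-step and the first $v$-step give $\|\nabla J(x)\|\le Cs$. Now use \eqref{eq:d} and the proof of Lemma \ref{lem:descent}.

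Finally, each surrogate functional majorizes $J$, equals $J$ at the start of its step, and is minimal at the end. It is convex along the step, because $2+D'>0$ on $[\gamma,\infty)$. So $\mathcal E\le\mathcal E(x)$ on the polygon.
\end{proof}

\subsection{A divergent orbit}

\begin{proof}[Proof of Theorem \ref{th:div}]
Decrease $\delta$ so that on $\mathcal N_\delta$ we have
\[
\sgn(q-3)F_0\asymp\sigma^2,\qquad |\nabla F_0|\asymp|\sigma|,\qquad |XF_0|\le C\sigma^2 .
\]
The last bound holds because $F_0\in C^3$, $\jet F_0=0$, and $X$ is tangent to spheres. By Lemma \ref{lem:spiral}(a) and \eqref{eq:energy},
\begin{equation}\label{eq:sigma}
|\sigma|\le C(d+z^q),\qquad |\mathcal E-h|\le C(d^2+z^{2q}).
\end{equation}

\emph{Step 1: a trapping region.} Put $\varrho=\mathcal E/h$ and
\[
\mathcal B=\{x\in\RR^3\times\ell_2:\ r\in\mathcal N_\delta,\ z<z_*,\ d^2\le Kh,\ \varrho\le2\}.
\]
We first choose $K$ large and then $z_*$ small. The constants $c,C$ below depend on neither, and $o(1)$ refers to $z_*\to0$ with $K$ fixed.

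On $\mathcal B$ we have $d+|\sigma|=O(z^{(q+1)/2})=o(z)$, so Lemma \ref{lem:sweep} applies. Along the polygon of a sweep, $r$ stays in $\mathcal N_\delta$, and $z$ and $h$ change by factors $1+o(1)$. By \eqref{eq:sigma}, $|\varrho-1|\le Cd^2/h+o(1)$. Therefore
\begin{equation}\label{eq:ratio}
\varrho^+\le\varrho-c\,d^2/h+o(1)\le\varrho-c'|\varrho-1|+o(1).
\end{equation}
This has three consequences. First, $\varrho^+\le2$. Second, $\varrho=\frac12$ implies $\varrho^+<\frac12$. Third, $\varrho^+\ge\frac12$ implies $d^2\le2h/c$, and hence $(d^+)^2\le Kh^+$ if $K$ is large.

Consider an orbit starting in $\mathcal B$ at a height $z_0$ much smaller than $z_*$. While $\varrho\ge\frac12$ we have $h\le2\mathcal E\le2\mathcal E(x^{(0)})\le Cz_0^{q+1}$, and so $z\le Cz_0<z_*$. Thus \emph{the orbit stays in $\mathcal B$ as long as $\varrho\ge\frac12$}.

\emph{Step 2: an orbit with $\varrho\ge\frac12$ at all times.} Take $\hat r\in S^2$ with a very small third coordinate $\hat z>0$. Let $x_t$ be the point with $r=(1+t)\hat r$ and $w=0$.

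Suppose $q>3$. Then $F_0\ge0$ on $\mathcal N_\delta$, so $\varrho\ge1$ by \eqref{eq:energy}. At $x_0$ and at $x_0^+$ we have $d=O(\hat z^q)$. By \eqref{eq:sigma}, both are interior points of $\mathcal B$ in $\RR^3\times\ell_2$. By Lemma \ref{lem:sweep}, every orbit starting in some neighbourhood of $x_0$ in $\ell_2\times\ell_2$ enters $\mathcal B$ after one sweep. By Step 1 it stays there.

Suppose $q<3$. We use a shooting argument of Wa\.zewski type. Since $G\le2I$ and $-\frac14\le\partial^2F_0<0$ on $S^2$, for small $t$ we have
\[
\mathcal E(x_t)\le h+F_0+|\nabla F_0|^2+|\nabla h|^2\le h-ct^2+C\hat z^{2q}.
\]
Choose $K_1$ so large that $\varrho<0$ at both ends of the arc $|t|\le K_1\hat z^{(q+1)/2}$. This choice is independent of $K$ and $z_*$, so we may assume $K$ so large that the arc lies in $\mathcal B$.

Assume that every orbit starting on the arc has a first time $n(t)$ at which $\varrho<\frac12$. By \eqref{eq:energy}, $\sigma=0$ implies $\varrho\ge1$. So $\sigma$ has a sign $\pm1$ at time $n(t)$. We claim that this sign is locally constant in $t$.

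By the second consequence of \eqref{eq:ratio}, $\varrho>\frac12$ at all times before $n(t)-1$. By continuity, nearby parameters have exit time $n(t)$ or $n(t)-1$, and the latter is possible only if $\varrho=\frac12$ at time $n(t)-1$. In that case $\varrho\le\frac12+o(1)$ on the polygon of the last sweep, by Lemma \ref{lem:sweep}. So $\sigma$ has the same sign at both its ends. This proves the claim.

At the two ends of the arc, however, $n(t)=0$ and the signs are opposite. This contradiction shows that some orbit has $\varrho\ge\frac12$ at all times.

\emph{Step 3: divergence.} Consider an orbit in $\mathcal B$ with $\frac12\le\varrho_n\le2$ for all $n$. As $\mathcal E_n>0$, Lemma \ref{lem:sweep} gives $d_n\to0$. By Lemma \ref{lem:spiral}(a) and \eqref{eq:sigma},
\[
cz^{q+1}\le Xh=XF-XF_0\le C(d+z^{2q}).
\]
Since $z_*$ is small, $z_n\to0$, and then $\sigma_n\to0$. Also $|z_{n+1}-z_n|=O(z_n^{(q+1)/2})$, so $z_{n+1}/z_n\to1$. If $(r_n)$ converged, Lemma \ref{lem:spiral}(b) would give $n<n'$ with
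\[
\mathcal E_{n'}\ge\tfrac12h(r_{n'})>2h(r_n)\ge\mathcal E_n ,
\]
although $\mathcal E$ decreases. So $(r_n)$ diverges. For $i=1,2,3$, both $\mathsf u_i$ and $\mathsf v_i$ are continuous and strictly monotone functions of $r_i$, and $\|w_n\|\le d_n\to0$. Hence $(u^{(n)})$ and $(v^{(n)})$ each have a divergent coordinate.
\end{proof}

\subsection{Consequences for the choice of $q$}

For a convergence guarantee in $\ell_2$ that is valid for all data, one should take $q$ even or infinite. The exponents $2,4,10,\infty$ tested in \cite{NP} are all of this kind. For non-integer $q$ no injectivity or conditioning hypothesis of the form ``$T$ is boundedly invertible'' can provide such a guarantee, although the bad data are exceptional in the sense of Theorem \ref{th:random}. For odd integers $q$, the penalty is not analytic and \eqref{eq:leg} fails, so neither argument applies. We leave the worst case for these exponents open.

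\appendix
\section{Calculation of the Legendre coefficients}\label{app}

We prove \eqref{eq:leg}. Let $R\ge8$, so that $\xi=\xi(R)\le\frac14$. Rodrigues' formula and $k$ integrations by parts give
\begin{equation}\label{eq:rod}
a_k(\xi)=\frac12\binom qk\int_{-1}^1(1+\xi t)^q\left(\frac{\xi(1-t^2)}{2(1+\xi t)}\right)^kdt .
\end{equation}
The integrand is positive, and logarithmic differentiation yields $|\mu_k|\le C(k+1)$. The fraction equals $1/R$ at $t=-1/R$, and its logarithm is Lipschitz on $[-\frac12,\frac12]$. Integrating over $[-1/R,-1/R+1/(2k+2)]$ shows that the integral is at least $cR^{-k}/(k+1)$. As $q$ is not an integer, $|\binom qk|\ge c(k+1)^{-q-1}$. This proves the first two estimates.

Expanding $(1+\xi t)^{q-k}$ in \eqref{eq:rod} gives $a_k(\xi)=\sum_{j\ge0}c_{k,j}\xi^{k+2j}$, with $c_{k,0}\ne0$ and
\[
\frac{c_{k,j+1}}{c_{k,j}}=\frac{(k+2j-q)(k+2j+1-q)}{(2j+2)(2k+2j+3)}\ne0 .
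\]
Thus $\mu_k(\xi)=k+2(c_{k,1}/c_{k,0})\xi^2+O(\xi^4)$. Fix $R_0$ so large that $\mu_k'\ne0$ on $(0,\xi(R_0)]$ for the finitely many $k<q$.

For $k>q$ the ratios above have a positive lower bound independent of $k$ and $j$. So $\pi_j=c_{k,j}\xi^{k+2j}/a_k(\xi)$ is a probability distribution, and $\pi_{j+1}\ge c\pi_j$ for $R\in[R_0,R_0+1]$. In particular $\max_j\pi_j\le1/(1+c)$. Since $\xi\mu_k'(\xi)$ is the variance of $k+2j$ under this distribution,
\[
\xi\mu_k'(\xi)=2\sum_{i,j}\pi_i\pi_j(i-j)^2\ge2\big(1-\max_j\pi_j\big)\ge\frac{2c}{1+c}.
\]
This proves the third estimate.

\end{document}
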